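\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bF}{\mathbf F}
\newcommand{\bM}{\mathbf M}
\newcommand{\tV}{\widetilde V}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}

\title{A dual multilevel FETI-DP method\\[4pt]
\large level-independent convergence on regular polyhedral decompositions,\\
and a gap to multilevel BDDC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce a multilevel FETI-DP method for linear finite element discretizations of diffusion and linear elasticity in two and three dimensions. Its only constraints are averages, or rigid body moments, over faces, and it has no inner iterations. We prove that the condition number is at most $C\max_\ell(1+\log(H_\ell/H_{\ell-1}))^2$, with $C$ independent of the number of levels~$L$. The result holds for Dirichlet problems on Lipschitz polytopes with connected boundary, and for nested, shape regular, quasi-uniform decompositions with flat faces and sufficiently large coarsening ratios. For diffusion on simplices or boxes any ratios of at least two are allowed, provided that each face has an interior node. The coefficients need only be measurable, and $C$ depends on their ellipticity ratio. We also show that multilevel BDDC with arithmetic weights admits no such bound. For the Laplacian on a particular polygon its condition number grows faster than $4^L$, while that of the new method, with the same subdomains and face constraints, stays bounded.
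\end{abstract}

\section{Introduction}

Iterative substructuring for large elliptic problems relies mostly on two methods, the dual FETI-DP of Farhat et al.~\cite{FLLPR} and the primal BDDC of Dohrmann~\cite{Doh}. With two levels their theory is well developed. The condition number is bounded by $C(1+\log(H/h))^2$, see~\cite{KW,TW}, and Mandel, Dohrmann and Tezaur~\cite{MDT} proved that the two methods have the same eigenvalues apart from zero and one.

When the coarse problem is too large to factor, more levels are needed. Tu~\cite{Tu2,Tu3} analyzed three-level BDDC, and Mandel, Soused\'{\i}k and Dohrmann~\cite{MSD} proved for $L$ levels and a scalar model problem that
\begin{equation}\label{eq:product}
\kappa\le\prod_{\ell=1}^{L-1}C_\ell\Big(1+\log\frac{H_\ell}{H_{\ell-1}}\Big)^2,
\end{equation}
where $H_\ell$ is the subdomain size on level $\ell$ and $H_0=h$. This bound is exponential in $L$. Adaptive constraints~\cite{SSM} reduce the factors. Inner Chebyshev iterations~\cite{Tu2,Tu3} can offset them, at the price of repeated work on the coarse levels. One may also pass the coarse problem to algebraic multigrid~\cite{KR07,KLRW}, and the bound then depends on the quality of that solver.

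On the dual side, Klawonn and Rheinbach~\cite{KR08} proposed a hybrid three-level method, and Toivanen, Avery and Farhat~\cite{TAF} applied FETI-DP recursively to the coarse problem. Our starting point is the paper of Soused\'{\i}k~\cite{Sou}. He preconditions the coarse block of the saddle-point formulation of~\cite{KR07} by multilevel BDDC, and relates the spectrum of this \emph{primal} multilevel FETI-DP method to that of multilevel BDDC. In his experiments both methods deteriorate together as levels are added. This raises the question whether a multilevel FETI-DP method has to share the behavior of BDDC.

We show that it does not. We keep the subdomain matrices of multilevel BDDC but omit the averaging between the levels. The resulting torn problem is solved exactly in one pass through the levels, and all remaining continuity conditions are enforced by Lagrange multipliers. The preconditioner is a sum of Dirichlet preconditioners, one for each level, and of small least-squares terms at the subdomain corners. Theorem~\ref{thm:main} replaces the product in~\eqref{eq:product} by a maximum,
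\begin{equation}\label{eq:max}
\kappa\le C\max_{1\le\ell\le L-1}\Big(1+\log\frac{H_\ell}{H_{\ell-1}}\Big)^2,
\end{equation}
with $C$ independent of $L$. It covers Dirichlet problems of diffusion and elasticity on regular nested decompositions with flat faces. In general the coarsening ratios must exceed a threshold determined by the shapes, but no threshold is needed for diffusion on simplices or boxes. The constant depends on the ellipticity ratio, so we do not claim robustness to large coefficient jumps. We know of no earlier bound of this kind for a FETI-DP or BDDC method with fixed face constraints and no inner iterations, either on general polyhedral decompositions or for elasticity.

The difference from BDDC is real. In Theorem~\ref{thm:gap} we give a uniformly refined triangulation on which~\eqref{eq:max} holds, while the condition number of multilevel BDDC with arithmetic weights and the spectral radius of the corresponding operator of~\cite{Sou} grow exponentially with $L$.

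Several ingredients have earlier sources. The torn space is the sum of the correction spaces of multispace BDDC~\cite{MSD,Sou}, and it extends the clustering in~\cite{KR08}. We impose boundary conditions by multipliers as in Total FETI~\cite{DHK}. The additive structure follows the idea of~\cite{BPX}, and the corner terms play the role of the local solenoidal corrections in multigrid for $H(\operatorname{div})$~\cite{AFW,Hip}. The counterexample adapts Oswald's study of iterated prolongations for nonconforming elements~\cite{Osw97,Osw08}.

Section~\ref{sec:model} describes the model problem and the decompositions, and Section~\ref{sec:old} recalls the existing methods. The new method is formulated in Section~\ref{sec:new} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:gap} contains the counterexample. Two technical lemmas are proved in the Appendix.

\section{Model problem and multilevel substructuring}\label{sec:model}

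Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polytope with connected boundary. We treat two problems at once. For \emph{diffusion}, $u$ is scalar, $\cD u=\nabla u$, and $\cN$ is the space of constants. For \emph{elasticity}, $u$ is vector valued, $\cD u$ is its symmetric gradient, and $\cN$ is the space of rigid motions. A \emph{stress} $\tau$ is a vector field in the first case and a symmetric matrix field in the second, and $\tau n$ is its normal component. We write $\|\cdot\|_X$ for the $L^2(X)$ norm. Derivatives of discontinuous functions are taken elementwise. Let
\[
a(u,v)=\int_\Omega\mathsf C\,\cD u:\cD v,\qquad |\xi|^2\le\mathsf C(x)\xi:\xi\le\beta|\xi|^2,
\]
where $\mathsf C$ is symmetric and measurable. Let $U$ be the space of continuous piecewise linear functions on a simplicial mesh $\cP_0$ that vanish on $\partial\Omega$. We seek
\begin{equation}\label{eq:problem}
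u\in U:\qquad a(u,v)=\int_\Omega f\cdot v\qquad\text{for all }v\in U.
\end{equation}

\subsection{Decompositions}

Put $m=L-1\ge1$. For $1\le\ell\le m$, let $\cP_\ell$ be a decomposition of $\overline\Omega$ into closed subdomains. Each of them is a union of members of $\cP_{\ell-1}$, its \emph{children}. The union $\Gamma_\ell$ of the subdomain boundaries includes $\partial\Omega$, and it is divided into closed \emph{faces} with disjoint relative interiors. A face is flat. It has a single subdomain on one side, and a single subdomain or the exterior of $\Omega$ on the other. A level $\ell$ face is a union of level $\ell-1$ faces, and the level $0$ faces are the facets of the mesh.

\begin{assumption}\label{as:shape}
There are sizes $h=H_0<H_1<\dots<H_m$ with $n_\ell=H_\ell/H_{\ell-1}\ge2$, and conforming simplicial meshes $\cT_\ell$ of $\Omega$ that are shape regular and quasi-uniform of size $H_\ell$, with $\cT_0=\cP_0$. Each level $\ell$ subdomain is a union of a bounded number of simplices of $\cT_\ell$, and each level $\ell$ face is a union of facets of $\cT_\ell$. Scaled to unit diameter, the subdomains are connected Lipschitz domains with bounded Lipschitz character. All these shape constants are the same on all levels.
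\end{assumption}

The meshes $\cT_\ell$, $\ell\ge1$, serve only in the analysis and need not be nested.

\begin{assumption}\label{as:ratio}
One of the following holds.
\begin{itemize}
\item[(a)] $n_\ell\ge n_*$ for all $\ell$. The number $n_*$, fixed in the proofs of Lemmas~\ref{lem:mu} and~\ref{lem:coarse}, depends only on $\Omega$ and the shape constants.
\item[(b)] The problem is diffusion. The subdomains are all simplices or all axis-parallel boxes, their faces are their sides, and each level $1$ face has a mesh node in its relative interior.
\end{itemize}
\end{assumption}

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $\Omega$, $\beta$ and the shape constants, and $x\simeq y$ if $x\lesssim y\lesssim x$. Put $\theta_\ell=1+\log n_\ell$. We use the following standard consequences of Assumption~\ref{as:shape}.
\begin{itemize}
\item[(G1)] The scaled trace, Poincar\'e, Korn and extension theorems hold uniformly on all subdomains. A ball of radius $\lesssim H_\ell$ meets a bounded number of level $\ell$ subdomains and faces. If it contains the face $F$, then $|c|+H_\ell|\nabla c|\lesssim H_\ell^{(1-d)/2}\|c\|_F$ on the ball for all $c\in\cN$.
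\item[(G2)] The level $\ell$ subdomains containing a point $x$, together with the exterior if $x\in\partial\Omega$, are connected through faces containing $x$. Likewise, the children of a subdomain that contain $x$ are connected through such faces inside that subdomain.
\item[(G3)] For some $c_0\simeq1$, the level $\ell$ faces meeting a ball of radius $c_0H_\ell$ have a common point.
\item[(G4)] Let $F$ be a face of $K\in\cP_\ell$, and let $\Sigma_F$ be the union of the $(d-2)$-dimensional simplices of $\cT_\ell$ in $F$. Then $\dist(x,\Sigma_F)\lesssim\dist(x,F)+\dist(x,\partial K\setminus F)$.
\end{itemize}
The last two follow because the hat functions of $\cT_\ell$ have Lipschitz constant $\lesssim H_\ell^{-1}$ on $\overline\Omega$. For (G3), take a hat function that is at least $1/(d+1)$ somewhere in the ball. For (G4), take the hat function of a vertex that belongs to the nearest facet in $F$ but not to the nearest facet in the rest of $\partial K$.

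For $x\in\Gamma_\ell$, let $\cF(x)$ be the set of level $\ell$ faces containing $x$. For each such set that is maximal under inclusion we select one point that produces it, and call this point a \emph{corner}. The corners form the set $\cZ_\ell$. They will not be used as constraints.

\subsection{Spaces and subdomain matrices}

Each face has a fixed unit normal $n$, shared by its subfaces, and $n_K$ is the outer normal of $K$. If $w$ has a trace $w^K$ from each subdomain, its jump on $F$ is $[w]=\sum_{K\supset F}(n_K\cdot n)w^K$. On $\partial\Omega$ this sum has one term. For $\ell\ge1$, let $Q_\ell$ be the $L^2$ projection onto $\cN$ on each level $\ell$ face, and let $Q_0=I$. Then $Q_\ell Q_{\ell-1}=Q_\ell$. The values $Q_\ell w$ are the coarse degrees of freedom. There is one per face for diffusion, and there are three or six for elasticity.

For $K\in\cP_1$, let $V^K$ be the finite element space on $K$ with no boundary conditions. For $K\in\cP_\ell$, $\ell\ge2$, let $V^K$ consist of the functions that belong to $V^T$ on each child $T$ and satisfy $Q_{\ell-1}[w]=0$ on the level $\ell-1$ faces inside $K$. Since the faces are flat, Green's formula and induction give
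\begin{equation}\label{eq:green}
\int_K\tau:\cD w=\int_{\partial K}w\cdot\tau n_K\qquad\text{for all $w\in V^K$ and all constant stresses }\tau.
\end{equation}

The space of \emph{level $\ell$ vectors} on $K\in\cP_\ell$ is $Y^K=Q_{\ell-1}V^K$. For $\ell=1$ such a vector has a value at each node. For $\ell\ge2$ it has an element of $\cN$ on each level $\ell-1$ face in $K$, and by Lemma~\ref{lem:coarse} these elements are arbitrary. The \emph{sites} are the nodes if $\ell=1$, and one relative interior point of each level $\ell-1$ face if $\ell\ge2$. The subdomain matrix $A^K$ is defined by
\[
\|v\|_{A^K}^2=\min\{a_K(w,w):\ w\in V^K,\ Q_{\ell-1}w=v\},
\]
where $a_K$ is the energy on $K$. For $\ell\ge2$ it is assembled from the coarse element matrices of the children, as in multilevel BDDC. Its Schur complement on the boundary sites is $S^K$.

Let $Y_\ell=\prod_{K\in\cP_\ell}Y^K$, let $W_\ell$ be the corresponding product of boundary values, and let $S_\ell=\operatorname{diag}(S^K)$. The jump operator $B_\ell y=[y]$ has one component for each pair of a level $\ell$ face and a site on it. Its Moore--Penrose inverse $B_\ell^+$ is the usual scaled operator $B_D^T$ with arithmetic weights, and it acts site by site. At a site interior to a face it assigns $\pm\frac12$ of the jump to each of the two subdomains, or $\pm1$ times the jump to the single subdomain on $\partial\Omega$. All sites on $\Gamma_\ell$ are of this kind if $\ell\ge2$, so then $B_\ell B_\ell^+=I$. At a node on the boundary of a level $1$ face, $B_1^+$ is the pseudoinverse of an incidence matrix of bounded size, and so it has bounded norm.

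Finally, $N_\ell$ denotes the subdomain Neumann solves with the matrices $A^K$ under the constraints $Q_\ell v=0$, and $\Psi_\ell$ maps coarse degrees of freedom to the vector in $Y_\ell$ of least energy that has them. The top coarse matrix $A_L$ is the matrix of this least energy on level $m$, with one element of $\cN$ on each interior face and zero on the boundary faces.

\section{Multilevel BDDC and primal multilevel FETI-DP}\label{sec:old}

We recall the two existing methods for use in Section~\ref{sec:gap}. In both, the Dirichlet condition is built into the spaces of the subdomains that touch $\partial\Omega$. Let $U_\ell$ be the space of single-valued level $\ell$ vectors and $A_\ell$ the assembled matrix, so that $U_1=U$. Let $E_\ell:Y_\ell\to U_\ell$ be arithmetic averaging on $\Gamma_\ell$ followed by discrete harmonic extension. The multilevel BDDC preconditioner~\cite{MSD} is $M_1$, where $M_L=A_L^{-1}$ and
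\begin{equation}\label{eq:bddc}
M_\ell=M_{I,\ell}+E_\ell N_\ell E_\ell^T+P_\ell M_{\ell+1}P_\ell^T,\qquad P_\ell=E_\ell\Psi_\ell .
\end{equation}
Here $M_{I,\ell}\ge0$ represents the solves in the subdomain interiors.

With the Dirichlet preconditioner $M_D=(B_1^+)^TS_1B_1^+$, the preconditioned operator of the primal multilevel FETI-DP method~\cite{Sou} is
\begin{equation}\label{eq:primal}
\begin{bmatrix}M_2&0\\ M_DB_1\Psi_1M_2&-M_D\end{bmatrix}
\begin{bmatrix}A_2&\Psi_1^TB_1^T\\ B_1\Psi_1&-B_1N_1B_1^T\end{bmatrix}.
\end{equation}
Both methods contain the product $P_2\cdots P_m$, whose energy norm can grow with each factor.

\section{A dual multilevel FETI-DP method}\label{sec:new}

Define the torn space
\[
\tV=\{w:\ w|_K\in V^K\text{ for all }K\in\cP_m,\ \ Q_m[w]=0\text{ on }\Gamma_m\}.
\]
If $w\in\tV$ and $a(w,w)=0$, then by induction on the level $w$ is a single element of $\cN$, and the constraints on $\partial\Omega$ give $w=0$. By (G2), $U=\{w\in\tV:B_1w=0\}$. Put
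\begin{equation}\label{eq:G}
G_L=A_L^{-1},\qquad G_\ell=N_\ell+\Psi_\ell G_{\ell+1}\Psi_\ell^T,\qquad \ell=m,\dots,1.
\end{equation}
The space $Q_{\ell-1}\tV\subset Y_\ell$ is the energy orthogonal sum of $\{v\in Y_\ell:Q_\ell v=0\}$ and $\Psi_\ell Q_\ell\tV$, and $\Psi_\ell$ preserves the energy. Hence $G_1$ is the \emph{exact} solution operator of $a$ on $\tV$. Problem~\eqref{eq:problem} is therefore equivalent to
\begin{equation}\label{eq:dual}
\bF\lambda=B_1G_1f,\qquad \bF=B_1G_1B_1^T,\qquad u=G_1(f-B_1^T\lambda).
\end{equation}
The matrix $\bF$ is symmetric positive semidefinite. Its range is the space of jumps $X=B_1\tV$, which contains all residuals. Each $g\in X$ satisfies
\begin{equation}\label{eq:X}
Q_{\ell-1}g=0\ \text{ on }\Gamma_{\ell-1}\setminus\Gamma_\ell\quad(2\le\ell\le m),\qquad Q_mg=0.
\end{equation}

The preconditioner measures a jump $g$ in two ways on each level. The first is the Dirichlet preconditioner applied to the part of $g$ that belongs to the level,
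\[
g_\ell=(Q_{\ell-1}g-Q_\ell g)|_{\Gamma_\ell},\qquad D_\ell(g)=\|B_\ell^+g_\ell\|_{S_\ell}^2 .
\]
The second is the extent to which the coarse jumps around a corner $z\in\cZ_\ell$ fail to come from rigid motions (or constants) $c=(c^K)$, $c^K\in\cN$, of the subdomains containing $z$:
\begin{equation}\label{eq:R}
R_z(g)=H_\ell^{-1}\min_c\sum_{F\ni z}\|Q_\ell g-[c]\|_F^2,\qquad R_\ell(g)=\sum_{z\in\cZ_\ell}R_z(g).
\end{equation}
We denote a minimizer by $c_z$ and the residual on the faces in $\cF(z)$ by $r_z=Q_\ell g-[c_z]$. Both are extended by zero. The preconditioner is the symmetric matrix $\bM$ given by
\begin{equation}\label{eq:M}
g^T\bM g=\sum_{\ell=1}^m\big(D_\ell(g)+\theta_\ell R_\ell(g)\big).
\end{equation}

\begin{algorithm}\label{alg}
Apply preconditioned conjugate gradients to~\eqref{eq:dual}, evaluating $\bF$ by~\eqref{eq:G}. To apply $\bM$ to a residual $g$, first compute $Q_1g,\dots,Q_mg$. Then, independently on all levels, compute $\lambda_\ell=(B_\ell^+)^TS_\ell B_\ell^+g_\ell$ and the residuals $r_z$. The multiplier $\bM g$ is the functional
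\[
g'\longmapsto\sum_{\ell=1}^m\Big(\lambda_\ell^Tg'_\ell+\theta_\ell H_\ell^{-1}\sum_{z\in\cZ_\ell}\int_{\Gamma_\ell}r_z\cdot g'\Big).
\]
\end{algorithm}

\begin{remark}
An iteration takes one Neumann and one Dirichlet solve on each subdomain of each level, one solve with $A_L$, and a least-squares problem of bounded size at each corner. By~\eqref{eq:X}, $R_m=0$ on $X$. For $L=2$ we thus recover FETI-DP with face constraints and the Dirichlet preconditioner.
\end{remark}

\section{Analysis of the method}\label{sec:analysis}

The inverse of $\bF$ on its range has the quadratic form
\[
\|g\|_*^2=\min\{a(w,w):\ w\in\tV,\ B_1w=g\}.
\]
So $\bF\bM$ is self-adjoint on $X$ in this norm, with Rayleigh quotient $g^T\bM g/\|g\|_*^2$. We bound this quotient over all levels at once. The upper bound uses the orthogonality of successive local means of $\cD w$, and the lower bound splits a stress into frequency bands.

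\subsection{Estimates in the torn space}

For a function $v$ on the boundary of $T\in\cP_j$, and for a level $\ell$ vector $v$ on $K$, put respectively
\[
\langle v\rangle_T^2=H_j^{-1}\min_{c\in\cN}\|v-c\|_{\partial T}^2,\qquad
|v|_K^2=\sum_{T\text{ child of }K}\langle v\rangle_T^2 .
\]
If $\tau$ is a piecewise smooth divergence-free stress, then $\tau n_T$ is orthogonal to $\cN$ on $\partial T$, and so
\begin{equation}\label{eq:flux}
\Big|\int_{\partial T}v\cdot\tau n_T\Big|\lesssim\langle v\rangle_T\,H_j^{d/2}\|\tau\|_{L^\infty(T)}.
\end{equation}

Given $w$, let $e_\ell$ be the function equal on each $K\in\cP_\ell$ to the mean of $\cD w$ over $K$. Thus $e_0=\cD w$, and the differences $e_{\ell-1}-e_\ell$ are mutually orthogonal in $L^2$. Let $p_K$ be a linear function with $\cD p_K=e_\ell|_K$, and put
\[
\mu_K=\langle Q_\ell(w-p_K)\rangle_K .
\]
Note that $\mu_K=0$ on level $0$. For every linear function $p$, the triangle inequality gives
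\begin{equation}\label{eq:split}
\langle Q_\ell(w-p)\rangle_K\lesssim\mu_K+\|e_\ell-\cD p\|_K .
\end{equation}

\begin{lemma}\label{lem:mu}
If $K_0\in\cP_k$ and $w\in V^{K_0}$, then
$\displaystyle\sum_{\ell=1}^k\ \sum_{K\in\cP_\ell,\,K\subset K_0}\mu_K^2\lesssim\|\cD w\|_{K_0}^2$.
\end{lemma}

\begin{proof}
Denote the inner sum by $\mu_\ell^2$ and put $\epsilon_\ell=\|e_{\ell-1}-e_\ell\|_{K_0}$, so that $\sum_\ell\epsilon_\ell^2\le\|\cD w\|_{K_0}^2$. The trace and Poincar\'e or Korn inequalities give $\mu_1\lesssim\epsilon_1$.

Let $K\in\cP_\ell$ with $\ell\ge2$ and $\mu_K\neq0$, and write $H=H_\ell$, $\delta=H_{\ell-1}$. Normalizing the residual in the definition of $\mu_K$ gives a traction $t$ on $\partial K$ that belongs to $\cN$ on each face, is orthogonal to $\cN$ on $\partial K$, and satisfies
\[
\mu_K=\int_{\partial K}t\cdot(w-p_K),\qquad \|t\|_{\partial K}=H^{-1/2}.
\]

\emph{Case (a).} We first construct a divergence-free stress $\tau$ on $K$ with $\tau n_K=t$. Connect the simplices of $\cT_\ell$ in $K$ by a spanning tree through their facets, and put zero traction on the other interior facets. Starting from the leaves, choose tractions in $\cN$ on the facets of the tree so that each simplex is in equilibrium. By (G1) all these tractions are $\lesssim H^{-d/2}$.

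For diffusion, the tractions on a simplex are those of a constant field. For elasticity we use the Johnson--Mercier--K\v{r}\'{\i}\v{z}ek element~\cite{JM,Kri}, see also~\cite{GGL}: a symmetric $H(\operatorname{div})$ field that is linear on each piece of the barycentric split of a simplex into $d+1$ simplices is uniquely determined by its linear tractions on the facets and by its mean, and these can be prescribed freely. Since the tractions are in equilibrium, we can choose the mean so that $\operatorname{div}\tau$ is orthogonal to all linear functions. It then vanishes, because it is constant on $d+1$ pieces with affinely independent barycenters. In both cases $\tau$ is linear on each of a bounded number of simplices, and by scaling
\begin{equation}\label{eq:tau}
|\tau|+H|\nabla\tau|\lesssim H^{-d/2}
\end{equation}
on each of them.

The function $Q_{\ell-1}w$ is single valued inside $K$. Hence, summing over the children,
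\[
\mu_K=\sum_T\int_{\partial T}Q_{\ell-1}(p_T-p_K)\cdot\tau n_T+\sum_T\int_{\partial T}Q_{\ell-1}(w-p_T)\cdot\tau n_T .
\]
By~\eqref{eq:flux} and~\eqref{eq:tau}, the first sum is $\lesssim\|e_{\ell-1}-e_\ell\|_K$. By~\eqref{eq:green}, we may subtract a constant stress from $\tau$ in each term of the second sum. That term is therefore $\lesssim\mu_T\,\delta^{d/2}\operatorname{osc}_T\tau$. Only $\lesssim n_\ell^{d-1}$ children meet a discontinuity of $\tau$, and on the others $\operatorname{osc}_T\tau\lesssim n_\ell^{-1}H^{-d/2}$. Thus $\sum_T\delta^d(\operatorname{osc}_T\tau)^2\lesssim n_\ell^{-1}$. The Cauchy--Schwarz inequality and summation over $K$ yield
\[
\mu_\ell\le C_0\,\epsilon_\ell+C_0\,n_\ell^{-1/2}\mu_{\ell-1},
\]
where $C_0$ depends only on $\Omega$ and the shape constants. If $n_*\ge4C_0^2$, then $\mu_\ell\lesssim\sum_{j\le\ell}2^{j-\ell}\epsilon_j$.

\emph{Case (b).} Now $t$ is the normal component of an affine divergence-free field $\tau$ satisfying~\eqref{eq:tau}. On a simplex $\tau$ is constant, and on a box its $i$th component depends only on $x_i$. In either case $\tau n$ is constant on every face of level at least one in $K$, so~\eqref{eq:green} holds for this $\tau$ too. Hence $\mu_K=\sum_{j=1}^\ell\int_K\tau\cdot(e_{j-1}-e_j)$. Since $e_{j-1}-e_j$ has mean zero on each level $j$ subdomain, we get $\mu_\ell\lesssim\sum_{j\le\ell}(H_j/H_\ell)\epsilon_j\le\sum_{j\le\ell}2^{j-\ell}\epsilon_j$.

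In both cases Young's inequality for convolutions finishes the proof.
\end{proof}

As a consequence, repeated tearing softens the coarse elements only by a bounded factor.

\begin{lemma}\label{lem:coarse}
Let $K\in\cP_\ell$, $\ell\ge1$, and let $v$ belong to $\cN$ on each face of $K$. Then $v=Q_\ell w$ for some $w\in V^K$, and the least energy of such a $w$ is $\simeq\langle v\rangle_K^2$. Consequently $\|v\|_{A^K}\simeq|v|_K$ for all $v\in Y^K$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Next we need a version, valid on every level, of the classical face and edge lemmas~\cite[Section~4.6]{TW}. Let $F$ be a face of $K\in\cP_\ell$, and let $v$ be given at the sites in $F$. Denote by $\iota_F^Kv$ the boundary vector on $K$ that equals $v$ at the sites interior to $F$ and vanishes at all other sites. Put
\[
\omega_F(v)=h^{d-2}\sum_{\text{nodes }x\in\partial F}|v(x)|^2\ \text{ if }\ell=1,\qquad\omega_F(v)=0\ \text{ if }\ell\ge2,
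\]
and $\Phi_F(v)=\omega_F(v)+\sum_{K\supset F}\|\iota_F^Kv\|_{S^K}^2$. The description of $B_\ell^+$ and the inverse inequality show that, for any data $v$ on the faces,
\begin{equation}\label{eq:Bplus}
\|B_\ell^+v\|_{S_\ell}^2\lesssim\sum_F\Phi_F(v).
\end{equation}

\begin{lemma}\label{lem:face}
Let $F$ be a face of $K'\in\cP_\ell$. For $v\in Y^{K'}$ and $c\in\cN$,
\[
\Phi_F(v-Q_\ell v)\lesssim\theta_\ell^2\,|v|_{K'}^2,\qquad \Phi_F(c)\lesssim\theta_\ell H_\ell^{-1}\|c\|_F^2 .
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Applying Lemma~\ref{lem:face} to $w$ on each level would count its energy $m$ times. However, a linear function has no jumps inside $\Omega$ and can be subtracted locally. What remains is summable over the levels.

\begin{lemma}\label{lem:sum}
Let $w\in\tV$. For each corner $z\in\cZ_\ell$ there is a linear function $p_z$, equal to zero if $z\in\partial\Omega$, such that the numbers
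\[
\alpha_z^2=\sum_{K\in\cP_\ell,\,K\ni z}\Big(|Q_{\ell-1}(w-p_z)|_K^2+\langle Q_\ell(w-p_z)\rangle_K^2\Big)
\]
satisfy $\sum_{\ell=1}^m\sum_{z\in\cZ_\ell}\alpha_z^2\lesssim\|\cD w\|_\Omega^2$.
\end{lemma}

\begin{proof}
If $z\notin\partial\Omega$, take $p_z=p_K$ for one subdomain $K\ni z$. By (G2), for every $K\ni z$ we have $\|e_\ell-\cD p_z\|_K^2\lesssim H_\ell\sum_{F\ni z}\|[e_\ell]\|_F^2$. This holds also for $z\in\partial\Omega$, since the jump on a boundary face is the trace up to sign. Using~\eqref{eq:split} on $K$ and on its children, we obtain
\[
\sum_{z\in\cZ_\ell}\alpha_z^2\lesssim\sum_{T\in\cP_{\ell-1}}\mu_T^2+\sum_{K\in\cP_\ell}\mu_K^2+\|e_{\ell-1}-e_\ell\|_\Omega^2+H_\ell\|[e_\ell]\|_{\Gamma_\ell}^2 .
\]
The first three terms are summed over $\ell$ by Lemma~\ref{lem:mu} and orthogonality. For the last one put $e_{m+1}=0$ and write $e_\ell=\sum_{j=\ell}^m(e_j-e_{j+1})$. The $j$th term is constant on each level $j$ subdomain, so it jumps only on $\Gamma_j$, and
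\[
H_\ell^{1/2}\|[e_\ell]\|_{\Gamma_\ell}\lesssim\sum_{j=\ell}^m(H_\ell/H_j)^{1/2}\|e_j-e_{j+1}\|_\Omega .
\]
Since $H_\ell/H_j\le2^{\ell-j}$, Young's inequality and orthogonality complete the proof.
\end{proof}

\subsection{The condition number bound}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:shape} and~\ref{as:ratio} hold, and let $\theta=\max_\ell(1+\log(H_\ell/H_{\ell-1}))$. Then
\begin{equation}\label{eq:main}
\|g\|_*^2\lesssim g^T\bM g\lesssim\theta^2\|g\|_*^2\qquad\text{for all }g\in X .
\end{equation}
Hence the condition number of Algorithm~\ref{alg} is at most $C\theta^2$, where $C$ depends only on $\Omega$, $\beta$ and the shape constants. In particular, $C$ is independent of the number of levels.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $g=B_1w$ with $w\in\tV$. On each level $\ell$ face $F$ containing a corner $z$ we have $g=[w-p_z]$. Thus $g_\ell|_F$ is a signed sum of at most two terms $v-Q_\ell v$, where $v=Q_{\ell-1}(w-p_z)$ is taken from a subdomain adjacent to $F$. Every face contains a corner, so~\eqref{eq:Bplus} and Lemma~\ref{lem:face} give $D_\ell(g)\lesssim\theta_\ell^2\sum_{z\in\cZ_\ell}\alpha_z^2$. Choosing for $c^K$ in~\eqref{eq:R} the minimizer in $\langle Q_\ell(w-p_z)\rangle_K$ gives $R_z(g)\lesssim\alpha_z^2$. Now sum by Lemma~\ref{lem:sum} and minimize over $w$.
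\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $w\in\tV$ with $B_1w=g$, and omit the argument $g$ from $D_\ell$, $R_\ell$ and $R_z$. Norms without a subscript are those of $L^2(\R^d)$.

\emph{Step 1: reduction to a stress.}
Let $\bar u\in H_0^1(\Omega)$ minimize $\|\cD w-\cD\bar u\|_\Omega$, and put $\sigma=\cD w-\cD\bar u$. Then $\operatorname{div}\sigma=0$ in $\Omega$ and $\|\sigma\|_\Omega^2=\int_\Omega\sigma:\cD w$. Veeser~\cite[eq.~(1.2)]{Vee} proved that on a shape regular mesh of a Lipschitz domain, for every $\bar u\in H_0^1(\Omega)$ there is $u_h\in U$ with
\[
\|\nabla(\bar u-u_h)\|_\Omega^2\lesssim\sum_{T\in\cP_0}\ \min_{p\text{ linear}}\|\nabla(\bar u-p)\|_T^2 .
\]
Since $w$ is linear on each element, the right side is $\lesssim\|\sigma\|_\Omega^2$. For elasticity this uses Korn's inequality on $T$. As $w-u_h\in\tV$ has the jump $g$, we get $\|g\|_*\lesssim\|\sigma\|_\Omega$. It therefore suffices to prove
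\begin{equation}\label{eq:goal}
\int_\Omega\sigma:\cD w\lesssim(g^T\bM g)^{1/2}\,\|\sigma\|_\Omega .
\end{equation}

\emph{Step 2: frequency bands and localization.}
The traction of $\sigma$ on $\partial\Omega$ annihilates $\cN$, and the complement of $\overline\Omega$ in a large ball is a connected Lipschitz domain. Solving the traction problem there, with zero traction on the sphere, extends $\sigma$ to a divergence-free stress on $\R^d$ with $\|\sigma\|\lesssim\|\sigma\|_\Omega$.

Put $\sigma_0=\sigma$. For $1\le\ell\le m$, define $\sigma_\ell$ by restricting the Fourier transform of $\sigma$ to $|\xi|\le1/H_\ell$, and put $\tau_\ell=\sigma_{\ell-1}-\sigma_\ell$. All these stresses are divergence free, and Plancherel's theorem and $n_\ell\ge2$ give
\begin{equation}\label{eq:planch}
\sum_{\ell=1}^m\big(\|\tau_\ell\|^2+H_\ell^2\|\nabla\sigma_\ell\|^2\big)\lesssim\|\sigma\|^2 .
\end{equation}
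Define $\|\psi\|_{(j)}^2=H_j^d\sum_{T\in\cP_j}\|\psi\|_{L^\infty(T)}^2$, and let $\|\psi\|_{(j),K}^2$ be the part of this sum with $T\subset K$. By the scaled embedding of $H^2$ into $L^\infty$ on balls,
\begin{equation}\label{eq:sample}
\|\psi\|_{(j)}\lesssim\|\psi\|\qquad\text{if $\hat\psi$ is supported in }|\xi|\le1/H_j .
\end{equation}

For diffusion let $\mathcal A$ be the curl, of order $k=1$. For elasticity let $\mathcal A$ be the Airy operator if $d=2$, and $\mathcal A\varphi=\operatorname{curl}(\operatorname{curl}\varphi)^T$ on symmetric matrix fields if $d=3$, both of order $k=2$. For $\xi\ne0$ the symbol of $\mathcal A$ maps onto the stresses that annihilate $\xi$. Taking the preimage of least norm, we write $\tau_\ell=\mathcal A\varphi_\ell$ with $|\hat\varphi_\ell|\lesssim|\xi|^{-k}|\hat\tau_\ell|$. Hence $H_\ell^{j-k}\|\nabla^j\varphi_\ell\|\lesssim\|\tau_\ell\|$ for $0\le j\le k$.

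On level $\ell$, take a smooth partition of unity $(\eta_i)$ on $\R^d$ with supports of bounded overlap in balls of radius $c_0H_\ell$, and with $|\nabla^j\eta_i|\lesssim H_\ell^{-j}$ for $j\le 2$. The stresses $\tau_{\ell i}=\mathcal A(\eta_i\varphi_\ell)$ are divergence free and sum to $\tau_\ell$. The Leibniz rule and~\eqref{eq:sample} give
\begin{equation}\label{eq:local}
\sum_i\|\tau_{1i}\|^2\lesssim\|\tau_1\|^2,\qquad\sum_i\|\tau_{\ell i}\|_{(\ell-1)}^2\lesssim\|\tau_\ell\|^2\quad(\ell\ge2).
\end{equation}
If the support of $\eta_i$ misses $\Gamma_\ell$, then $\tau_{\ell i}$ contributes zero to the integrals below. For every other $i$, (G3) provides a corner $z=z(i)$ that lies on all faces meeting the support. Each corner is used for a bounded number of indices $i$.

We also introduce the functionals $J_\ell(\tau)=\int_{\Gamma_\ell}Q_\ell g\cdot\tau n$.

\emph{Step 3: the finite element level.}
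Let $y$ be the discrete harmonic extension of $B_1^+g_1$, so that $\|\cD y\|_\Omega^2\le D_1$. Since $B_1B_1^+g=g$,
\[
[w-y]=Q_1g+s,\qquad s=(B_1B_1^+-I)Q_1g .
\]
At each node $x$, the matrix $B_1B_1^+$ is the orthogonal projection onto the possible jumps there. So $s=0$ at the nodes interior to faces. At any other node, choose a corner $z$ with $\cF(x)\subset\cF(z)$. The vector $(s|_F(x))_{F\ni x}$ is no longer than $(r_z|_F(x))_{F\ni x}$, because $[c_z](x)$ is a possible jump. By Lemma~\ref{lem:face},
\begin{equation}\label{eq:s}
\sum_F\Phi_F(s)=\sum_F\omega_F(s)\le\sum_{z\in\cZ_1}\sum_{F\ni z}\omega_F(r_z)\lesssim\theta_1R_1 .
\end{equation}
Writing $\sigma=\tau_1+\sigma_1$ and using Green's formula for the smooth stress $\sigma_1$, we have
\begin{equation}\label{eq:level1}
\int_\Omega\sigma:\cD w=\int_\Omega\sigma:\cD y+\int_{\Gamma_1}s\cdot\sigma_1n+\sum_i\int_\Omega\tau_{1i}:\cD(w-y)+J_1(\sigma_1).
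\end{equation}
The first term is at most $D_1^{1/2}\|\sigma\|$. The second is $\lesssim(\theta_1R_1)^{1/2}\|\sigma\|$, because $\|s\|_{\Gamma_1}^2\lesssim h\,\theta_1R_1$ by~\eqref{eq:s}, and $\|\sigma_1\|_{\Gamma_1}^2\lesssim H_1^{-1}\|\sigma\|^2$ by~\eqref{eq:sample}.

For the third term, fix $i$ and $z=z(i)$. On the faces in $\cF(z)$ the function $w-y-c_z$ has the jump $r_z+s$. Let $v_i$ be the discrete harmonic function that has the same jumps on these faces and, subject to this, boundary values of least Euclidean norm. It is obtained node by node from the pseudoinverse of the rows of $B_1$ that belong to $\cF(z)$. So, exactly as in~\eqref{eq:Bplus},
\[
\|\cD v_i\|_\Omega^2\lesssim\sum_{F\ni z}\Phi_F(r_z+s)\lesssim\theta_1R_z+\sum_{F\ni z}\Phi_F(s).
\]
The function $w-y-c_z-v_i$, extended by zero outside $\Omega$, is in $H^1$ near the support of $\eta_i$. As $\tau_{1i}$ is divergence free, it follows that $\int_\Omega\tau_{1i}:\cD(w-y)=\int_\Omega\tau_{1i}:\cD v_i$. By~\eqref{eq:local} and~\eqref{eq:s}, the third term in~\eqref{eq:level1} is also $\lesssim(\theta_1R_1)^{1/2}\|\sigma\|$.

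\emph{Step 4: the coarse levels.}
By~\eqref{eq:X}, $J_m=0$ and $J_{\ell-1}(\tau)-J_\ell(\tau)=\int_{\Gamma_\ell}g_\ell\cdot\tau n$. Therefore
\begin{equation}\label{eq:tele}
J_1(\sigma_1)=\sum_{\ell=2}^m\big(J_{\ell-1}(\sigma_{\ell-1})-J_\ell(\sigma_\ell)\big)
=\sum_{\ell=2}^m\Big(\int_{\Gamma_\ell}g_\ell\cdot\sigma_{\ell-1}n+J_\ell(\tau_\ell)\Big).
\end{equation}
Let $\ell\ge2$, let $y\in W_\ell$, and let $\tau$ be smooth and divergence free. Extend $y^K$ harmonically to the interior sites of $K$. The integral of $y^K\cdot\tau n_K$ over $\partial K$ is the sum of the corresponding integrals over the boundaries of the children. By~\eqref{eq:flux} and Lemma~\ref{lem:coarse},
\begin{equation}\label{eq:parts}
\Big|\int_{\partial K}y^K\cdot\tau n_K\Big|\lesssim\|y^K\|_{S^K}\,\|\tau\|_{(\ell-1),K}.
\end{equation}

First take $y=B_\ell^+g_\ell$. Then $[y]=g_\ell$ and $Q_\ell y^K=0$. Since the faces are flat, on each $K$ we may subtract the constant stress $\sigma_\ell(x_K)$, where $x_K\in K$:
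\[
\int_{\Gamma_\ell}g_\ell\cdot\sigma_{\ell-1}n=\sum_K\int_{\partial K}y^K\cdot\big(\tau_\ell+\sigma_\ell-\sigma_\ell(x_K)\big)n_K .
\]
On $K$ we have $|\sigma_\ell-\sigma_\ell(x_K)|\lesssim H_\ell\|\nabla\sigma_\ell\|_{L^\infty(K)}$. So~\eqref{eq:parts} and~\eqref{eq:sample} give
\begin{equation}\label{eq:est1}
\Big|\int_{\Gamma_\ell}g_\ell\cdot\sigma_{\ell-1}n\Big|
\lesssim D_\ell^{1/2}\big(\|\tau_\ell\|_{(\ell-1)}+H_\ell\|\nabla\sigma_\ell\|_{(\ell)}\big)
\lesssim D_\ell^{1/2}\big(\|\tau_\ell\|+H_\ell\|\nabla\sigma_\ell\|\big).
\end{equation}

Next fix $i$ and $z=z(i)$. We have $\int_{\Gamma_\ell}[c_z]\cdot\tau_{\ell i}n=\sum_K\int_{\partial K}c_z^K\cdot\tau_{\ell i}n_K=0$, and $\tau_{\ell i}$ vanishes on the faces outside $\cF(z)$. Hence $J_\ell(\tau_{\ell i})=\int_{\Gamma_\ell}r_z\cdot\tau_{\ell i}n$. Apply~\eqref{eq:parts} to $y=B_\ell^+r_z$, for which $\|y\|_{S_\ell}^2\lesssim\theta_\ell R_z$ by~\eqref{eq:Bplus} and Lemma~\ref{lem:face}. Summing over $i$ with~\eqref{eq:local}, we get
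\begin{equation}\label{eq:est2}
|J_\ell(\tau_\ell)|\lesssim(\theta_\ell R_\ell)^{1/2}\|\tau_\ell\| .
\end{equation}

Insert~\eqref{eq:est1} and~\eqref{eq:est2} into~\eqref{eq:tele}. The Cauchy--Schwarz inequality in $\ell$ and~\eqref{eq:planch} give $|J_1(\sigma_1)|\lesssim(g^T\bM g)^{1/2}\|\sigma\|$. Together with Step~3, this proves~\eqref{eq:goal}.
\end{proof}

\begin{remark}
For an iterate $\lambda^{(j)}$, the energy norm of $G_1(f-B_1^T\lambda^{(j)})-u$ equals the $\bF$-seminorm of $\lambda^{(j)}-\lambda$. Under the assumptions of Theorem~\ref{thm:main}, this error is thus reduced by a factor $\varepsilon$ in $O(\theta\log(2/\varepsilon))$ iterations, for any number of levels.
\end{remark}

\section{Comparison with multilevel BDDC}\label{sec:gap}

Fix $\varrho\ge25$ and consider the triangle with vertices $x_0=(0,0)$, $x_1=(1,1)$ and $x_2=(\varrho,0)$. Its eight images under the symmetry group of the square $[-1,1]^2$ triangulate a four-pointed star $\Omega$. We refine a triangulation by joining the midpoints of the sides of each triangle. Let $\cP_m$ be the result of two refinements, and let each $\cP_{\ell-1}$ be the refinement of $\cP_\ell$. We solve the Poisson equation, with the averages over the sides as constraints. All triangles are similar and $n_\ell=2$, so Assumptions~\ref{as:shape} and~\ref{as:ratio}(b) hold uniformly in $L$. Put
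\[
q=\frac{(\varrho-1)(\varrho-2)}{\varrho},\qquad\gamma=\frac{(q+1)(2q-1)}{4(5q+6)} .
\]
Since $q>22$, we have $\gamma>2$. Moreover $\gamma\to\infty$ as $\varrho\to\infty$.

\begin{theorem}\label{thm:gap}
For this problem there are $c,C>0$, depending only on $\varrho$, such that for all sufficiently large $L$:
\begin{itemize}
\item[(i)] the condition number of Algorithm~\ref{alg} is at most $C$;
\item[(ii)] the condition number of multilevel BDDC~\eqref{eq:bddc} is at least $c\gamma^{2L}$;
\item[(iii)] the primal multilevel FETI-DP operator~\eqref{eq:primal} has a real eigenvalue of at least $c\gamma^{2L}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}.

Consider a subdomain that does not touch $\partial\Omega$. By~\eqref{eq:green}, its three side averages determine the mean gradient, so the function of least energy with these averages is linear. Away from $\partial\Omega$, a vector $v\in U_{\ell+1}$ is thus a Crouzeix--Raviart function on $\cP_\ell$ with its usual energy, and $\Psi_\ell$ evaluates its linear pieces. All subdomains used below stay away from $\partial\Omega$.

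Let $K\in\cP_\ell$ be the subdomain at $x_0$ in the first triangle. Let $K'$ be its neighbor across the side opposite to $x_0$, and let $x_*$ be the endpoint of that side on the segment $x_0x_1$. For $v\in U_{\ell+1}$ put $t(v)=v|_{K'}(x_*)-v|_K(x_*)$. The operators $P_\ell$ preserve invariance under the symmetry group. We claim that for invariant $v$ and $\ell\ge2$,
\begin{equation}\label{eq:growth}
t(P_\ell v)=-\gamma\,t(v).
\end{equation}

Write $t=t(v)$. Harmonic extension in $K$ reproduces linear functions, so we may subtract the linear function $v|_K$ and compute the remainder. By symmetry, $v$ has no jump across the two sides of $K$ that contain $x_0$. The remainder therefore vanishes on their four halves. On the third side the jump is linear, with end values $t$ and $-t$. After averaging, the remainder equals $t/4$ on the half next to $x_*$ and $-t/4$ on the other half.

Number the directions $x_0x_1$, $x_0x_2$, $x_1x_2$ by $1,2,3$. The cotangents of the angles at $x_0,x_1,x_2$ are $1$, $c_1=(2-\varrho)/\varrho$ and $c_2=\varrho-1$, so that $c_1c_2=-q$ and $c_1+c_2=q+1$. A child of $K$ with side averages $b_1,b_2,b_3$ has the energy
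\[
2\big((b_1-b_2)^2+c_1(b_1-b_3)^2+c_2(b_2-b_3)^2\big).
\]
The values $y_1,y_2,y_3$ of the remainder on the sides of the middle child minimize the sum of the four energies. Hence
\[
\begin{bmatrix}2(1+c_1)&-1&-c_1\\-1&2(1+c_2)&-c_2\\-c_1&-c_2&2(c_1+c_2)\end{bmatrix}
\begin{bmatrix}y_1\\y_2\\y_3\end{bmatrix}
=\frac t4\begin{bmatrix}-c_1\\c_2\\0\end{bmatrix}.
\]
The determinant is $10q+12$, and Cramer's rule gives
\[
y_1=\frac t4\cdot\frac{-4c_1+2c_2-4c_1c_2^2}{10q+12},\qquad
y_2=\frac t4\cdot\frac{-2c_1+4c_2+4c_1^2c_2}{10q+12}.
\]
On the next level, the child at $x_0$ and the middle child take the places of $K$ and $K'$. At the new point $x_*$ the remainder has the values $y_3$ and $y_3+y_2-y_1$ from these two children. So
\[
t(P_\ell v)=y_2-y_1=\frac t4\cdot\frac{2(c_1+c_2)(1+2c_1c_2)}{10q+12}=-\gamma t,
\]
which is~\eqref{eq:growth}.

On the top level, let $v_L$ equal one on the orbit of a side of $K'$ not shared with $K$, and zero on all other sides. Then $|t(v_L)|=1$, and the energy of $v_L$ does not depend on $L$. Put $v_\ell=P_\ell v_{\ell+1}$. By~\eqref{eq:growth}, $|t(v_2)|=\gamma^{L-2}$. The number $t(v_2)$ is a fixed combination, with coefficients summing to zero, of the values of $v_2$ at the midpoints of the sides of $K,K'\in\cP_1$. These midpoints are mesh nodes, and $v_1$ takes the same values there. Hence $\|v_j\|_{A_j}^2\gtrsim\gamma^{2L}$ for $j=1,2$. By~\eqref{eq:bddc}, $M_j\ge(P_j\cdots P_m)A_L^{-1}(P_j\cdots P_m)^T$, and therefore
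\begin{equation}\label{eq:lmax}
\lambda_{\max}(M_jA_j)\ge\|v_j\|_{A_j}^2/\|v_L\|_{A_L}^2\gtrsim\gamma^{2L},\qquad j=1,2 .
\end{equation}

For (ii) we must also bound the smallest eigenvalue from above. The level $1$ subdomains have no interior nodes, so $M_{I,1}=0$. Since $\dim U_1>\dim U_2$, there is $r\ne0$ with $P_1^Tr=0$. If $w\in Y_1$ has zero side averages, its nodal values on each subdomain are bounded by its energy norm there, so $a(E_1w,E_1w)\lesssim a(w,w)$. It follows that $r^TM_1r=r^TE_1N_1E_1^Tr\lesssim r^TA_1^{-1}r$. Thus $\lambda_{\min}(M_1A_1)\lesssim1$, and (ii) follows.

For (iii), let $\nu=\lambda_{\max}(M_2A_2)$, which exceeds one for large $L$. Put $Z=M_D^{1/2}B_1\Psi_1$ and $Z_\Delta=M_D^{1/2}B_1N_1B_1^TM_D^{1/2}$. For $\zeta\ge\nu$ consider the symmetric matrix
\[
\begin{bmatrix}A_2-\zeta M_2^{-1}&Z^T\\ Z&(Z_\Delta-\zeta I)/(\zeta-1)\end{bmatrix}.
\]
It is negative definite for large $\zeta$, but not for $\zeta=\nu$, where its first block is singular. So it has a null vector $(v,b)\neq0$ for some $\zeta\ge\nu$. The second row shows that $(v,M_D^{1/2}b)\ne0$, and substitution shows that this is an eigenvector of~\eqref{eq:primal} with the eigenvalue $\zeta$. Now use~\eqref{eq:lmax}.
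\end{proof}

\begin{remark}
Here $h\simeq2^{-L}$ and $\gamma>2$. So the condition number of multilevel BDDC eventually exceeds that of the stiffness matrix itself, which is $O(h^{-2})$. The example uses small, though fixed, angles, the coarsening ratio two and arithmetic weights. We make no claim about other weights, such as deluxe scaling.
\end{remark}

\appendix
\section{Appendix}

Throughout, $H=H_\ell$ and $\delta=H_{\ell-1}$.

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
If $w\in V^K$ and $Q_\ell w=v$, then~\eqref{eq:split} with $p=0$ and Lemma~\ref{lem:mu} give $\langle v\rangle_K\lesssim\|\cD w\|_K$.

For the converse, let $F$ be a face of $K$, put $b=\dist(\cdot,\partial K\setminus F)/H$, and let $I_h$ be nodal interpolation on $\cP_0$. For $c\in\cN$, the function $I_h(bc)$ is continuous on $K$ and so belongs to $V^K$. It vanishes on the other faces of $K$, and by (G1) its energy is $\lesssim H^{-1}\|c\|_F^2$. By (G4), $b\gtrsim1$ on a disc of radius $\gtrsim H$ in $F$. Hence, for some constants $c',C'>0$,
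\[
\int_FI_h(bc)\cdot c\ge(c'-C'h/H)\,\|c\|_F^2 .
\]
The left side is thus $\gtrsim\|c\|_F^2$ when $H/h\ge2C'/c'$. In case (a) we ensure this by taking $n_*\ge2C'/c'$. In case (b) the same conclusion holds also for $H/h<2C'/c'$, because $c$ is constant, $I_hb\ge0$, and $b\gtrsim1$ at a node interior to $F$.

So the map $c\mapsto Q_\ell I_h(bc)|_F$ has a uniformly bounded inverse on $\cN$. Let $c_K$ be the minimizer in $\langle v\rangle_K$. Adding to $c_K$ one function $I_h(bc)$ for each face, we obtain $w\in V^K$ with $Q_\ell w=v$ and energy $\lesssim H^{-1}\|v-c_K\|_{\partial K}^2=\langle v\rangle_K^2$.

For $\ell\ge2$ the last assertion of the lemma follows by summing over the children. For $\ell=1$ it follows from the equivalence of $\|\cD v\|_T$ and $\langle v\rangle_T$ for linear functions on an element.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:face}]
Let $\rho=\dist(\cdot,\Sigma_F)$. We first show that for any $v$ given at the sites in $F$ and any $\psi\in H^1(\R^d)$,
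\begin{equation}\label{eq:A1}
\Phi_F(v)\lesssim\|\nabla\psi\|^2+\int_{\R^d}\frac{|\psi|^2}{(\delta+\rho)^2}+\delta^{-1}\|v-\psi\|_F^2 .
\end{equation}
Let $K\supset F$. Put $\rho_1=\dist(\cdot,F)$, $\rho_2=\dist(\cdot,\partial K\setminus F)$ and $\chi=\rho_2/(\rho_1+\rho_2)$, with $\chi=0$ where $\rho_2=0$. Then $0\le\chi\le1$. It equals one at the sites interior to $F$ and zero at the other sites on $\partial K$. Since $|\chi(x)-\chi(x')|\le|x-x'|/(\rho_1+\rho_2)(x)$, (G4) shows that the oscillation of $\chi$ on a child containing $x$ is $\lesssim\delta/(\delta+\rho(x))$.

Let $\psi_x$ be the mean of $\psi$ over the ball of radius $\delta$ about the site $x$. Let $y\in Y^K$ have the entry $\chi(x)\psi_x$ at $x$, understood for $\ell\ge2$ as a constant on the corresponding face. For each child $T$, the quantity $\langle y\rangle_T^2$ is $\lesssim\delta^{d-2}$ times the square of the largest difference of entries on $T$. By the Poincar\'e inequality on balls of radius $\simeq\delta$, $|y|_K^2$ is bounded by the first two terms in~\eqref{eq:A1}.

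On $\partial K$, the vector $\iota_F^Kv-y$ has the entries $v-\psi_x$ at the sites interior to $F$ and no others. By the local trace and Poincar\'e inequalities, its extension by zero has $|\cdot|_K^2\lesssim\delta^{-1}\|v-\psi\|_F^2+\|\nabla\psi\|^2$. With Lemma~\ref{lem:coarse}, this bounds $\|\iota_F^Kv\|_{S^K}^2$. If $\ell=1$, the same two terms bound $h^{d-2}\sum_{x\in\partial F}|v(x)-\psi_x|^2$, and the integral in~\eqref{eq:A1} bounds $h^{d-2}\sum_{x\in\partial F}|\psi_x|^2$. This proves~\eqref{eq:A1}.

For $v=c\in\cN$, let $\psi$ be $c$ times a smooth cutoff function on the scale $H$ that equals one on $F$. The integral of $(\delta+\rho)^{-2}$ over its support is $\lesssim\theta_\ell H^{d-2}$. So~\eqref{eq:A1} and (G1) give the second estimate of the lemma.

For the first estimate, write $\|\psi\|_{1,H}^2=\|\nabla\psi\|^2+H^{-2}\|\psi\|^2$. We claim that
\begin{equation}\label{eq:hardy}
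\int_{\R^d}\frac{|\psi|^2}{(\delta+\rho)^2}\lesssim\theta_\ell^2\,\|\psi\|_{1,H}^2 .
\end{equation}
In the plane, split $\psi$ at the frequency $1/r$, where $r\le H$. By the Cauchy--Schwarz inequality, the square of the low part is pointwise $\lesssim(1+\log(H/r))\|\psi\|_{1,H}^2$. The high part has $L^2$ norm at most $r\|\nabla\psi\|$. So the integral of $|\psi|^2$ over a disc of radius $r$ is $\lesssim r^2(1+\log(H/r))\|\psi\|_{1,H}^2$. In three dimensions, integration along the axis gives the same bound on a cylinder of radius $r$. The set $\Sigma_F$ lies in a bounded number of points or lines. Summing over $r=\delta,2\delta,4\delta,\ldots\le H$, and using $H^{-2}\|\psi\|^2$ for the remaining region, we obtain~\eqref{eq:hardy}.

Subtracting an element of $\cN$ from $v\in Y^{K'}$, we may assume that $Q_\ell v=0$ on $F$. We construct $\psi\in H^1(K')$ with
\begin{equation}\label{eq:A2}
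\|\cD\psi\|_{K'}^2+\delta^{-1}\|v-\psi\|_F^2\lesssim|v|_{K'}^2 .
\end{equation}
If $\ell=1$, take $\psi=v$. If $\ell\ge2$, let $c_T$ be the minimizer in $\langle v\rangle_T$, and put $\psi=\sum_x\phi_xc_{T(x)}$. Here $x$ runs over the vertices of $\cT_{\ell-1}$ in $K'$, the $\phi_x$ are the hat functions, and $T(x)$ is a child of $K'$ containing $x$. If two children $T,T'$ share a face, then on that face $c_T-c_{T'}$ has $L^2$ norm at most $\delta^{1/2}(\langle v\rangle_T+\langle v\rangle_{T'})$. By (G1) and (G2), it follows that on each child $T$
\[
|\psi-c_T|+\delta|\nabla(\psi-c_T)|\lesssim\delta^{1-d/2}\sum_{T'\cap T\ne\emptyset}\langle v\rangle_{T'},
\]
where $T'$ runs over the children of $K'$. Summation gives~\eqref{eq:A2}.

By the Poincar\'e or Korn inequality, and since $Q_\ell\psi=Q_\ell(\psi-v)$ on $F$,
\[
\|\nabla\psi\|_{K'}+H^{-1}\|\psi\|_{K'}\lesssim\|\cD\psi\|_{K'}+H^{-1/2}\|Q_\ell\psi\|_F\lesssim|v|_{K'} .
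\]
Extend $\psi$ to $\R^d$ with $\|\psi\|_{1,H}\lesssim|v|_{K'}$. The first estimate now follows from~\eqref{eq:A1}, \eqref{eq:hardy} and~\eqref{eq:A2}.
\end{proof}

\end{document}
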